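\documentclass[10pt,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\nodes}{\mathcal{V}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cluster}[1]{\mathcal{C}^{(#1)}}
\newcommand{\pin}{p_{\rm in}}
\newcommand{\pout}{p_{\rm out}}
\newcommand{\Ein}{E_{\rm in}}
\newcommand{\Eout}{E_{\rm out}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\hx}[1]{\hat{\mathbf{x}}^{(#1)}}
\newcommand{\hy}[1]{\hat{\mathbf{y}}^{(#1)}}
\newcommand{\TV}[1]{\| #1 \|_{\rm TV}}
\newcommand{\prob}{{\rm P}}

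\title{A Short Proof of Cluster Recovery by Total Variation
Minimization in Partially Labeled Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a partially labeled stochastic block model, we observe a random graph with
planted clusters along with the cluster assignments of a few nodes. Jung (2019)
gave a condition on the model parameters under which total variation
minimization finds all remaining assignments with high probability. His proof
combines network flows, spectral graph theory and matrix concentration. We
replace it by two elementary steps: shifting an extreme level set of a graph
signal, and a union bound based on Markov's inequality. The resulting theorem is
also stronger. Its condition is weaker by a factor proportional to the cluster
size, and one of the two terms in the failure probability disappears.
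\end{abstract}

\section{Introduction}

Networked data often consists of groups that are densely linked internally and
sparsely linked to each other. The stochastic block model (SBM) is the standard
random graph with this structure \cite{Abbe2018}. In the partially labeled SBM
(PLSBM), the group membership of some nodes is revealed along with the graph
\cite{Zhang2014,Cai2016}.

One way to use such labels is to extend them to a graph signal of least total
variation (TV). Jung \cite[Thm.~1]{Jung2019} proved a non-asymptotic recovery
guarantee for this method in the PLSBM. His argument starts from the recovery
theorem for the network nullspace property \cite{JungHulsebos2018}, which asks
for certain flows. Hoffman's circulation theorem reduces the flows to cuts, and
the cuts are bounded by a Laplacian eigenvalue. Finally, the eigenvalue is
controlled by a matrix Chernoff inequality \cite{Tropp2015} and the cluster
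boundary by a separate scalar inequality. We are not aware of any other proof.

The proof below uses none of these results. It compares two edge counts for
each set of unlabeled nodes in a cluster: the edges to the rest of that cluster
and the edges to other clusters. If the first count always exceeds the second,
TV minimization succeeds. For a fixed set, the two counts are independent
binomial variables, so the comparison is a one-line estimate.

The closest earlier work, besides \cite{Jung2019}, is \cite{JungHero2019}. It
analyzes TV minimization by flows and proposes an SBM condition of the form
proved here, which it describes as non-rigorous \cite[Eq.~(46)]{JungHero2019}.
Our ingredients are classical. The comparison of edge counts is a version, for
labeled graphs, of the property that characterizes the LS sets of Luccio and
Sami \cite{LuccioSami1969,Seidman1983,Borgatti1990}. Studying TV through the
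cuts given by level sets is standard \cite{Chambolle2005}, and minimum cuts were
used for semi-supervised learning in \cite{BlumChawla2001}. The union bound over
node sets follows the textbook proof of connectivity for random graphs; see
\cite{AbbeBandeiraHall2016} for a similar argument in the SBM.

This paper contributes:
\begin{itemize}
\item a short, self-contained proof of \cite[Thm.~1]{Jung2019}, consisting of
Propositions \ref{prop_det} and \ref{prop_prob};
\item from the same proof, a weaker parameter condition, a smaller failure
probability and an explicit number of iterations for the clustering algorithm.
\end{itemize}

\textbf{Notation.}
We write $a \wedge b := \min\{a,b\}$ and $\|\vx\|_{\infty} := \max_i |x_i|$. The
indicator vector of a node set $\cA$ is $\mathbf{1}_{\cA}$.

\section{Problem Formulation}
\label{sec_problem}

The setting is that of \cite{Jung2019}. The nodes $\nodes=\{1,\ldots,N\}$ are
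split into disjoint clusters $\cluster{1},\ldots,\cluster{K}$ of sizes
$N_1,\ldots,N_K$. We write $c_i=k$ if $i \in \cluster{k}$. The empirical graph
$\graph=(\nodes,\edges)$ contains each pair $\{i,j\}$ of distinct nodes as an
edge independently, with
\begin{equation}
\prob\big\{ \{i,j\} \in \edges \big\} =
\begin{cases} \pin & \mbox{if } c_i=c_j, \\ \pout & \mbox{if } c_i \neq c_j. \end{cases}
\end{equation}

We observe $\graph$ and the assignments $c_i$ on a fixed set
$\cM \subseteq \nodes$ of labeled nodes, where
\begin{equation}
\label{equ_labels}
\big|\cM \cap \cluster{k}\big| = S \geq 1 \quad \mbox{for } k=1,\ldots,K.
\end{equation}
The task is to determine $c_i$ for every node.

Let $E := |\edges|$ and let $d_i$ be the degree of node $i$. The endpoints of an
edge $e$ are denoted $e^{+} < e^{-}$. The incidence matrix
$\mD \in \mathbb{R}^{E \times N}$ acts by $(\mD\vx)_e = x_{e^+}-x_{e^-}$.

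\section{TV Minimization}
\label{sec_tv}

The TV of a graph signal $\vz \in \mathbb{R}^N$ is
\begin{equation}
\TV{\vz} := \sum_{\{i,j\} \in \edges} |z_i-z_j| = \|\mD \vz\|_1 .
\end{equation}
The labels reveal the values on $\cM$ of each cluster indicator
$\vx^{(k)} := \mathbf{1}_{\cluster{k}}$. TV minimization estimates the other
values by solving
\begin{equation}
\label{equ_tvmin}
\min_{\vz \in \mathbb{R}^N} \TV{\vz} \quad \mbox{s.t. } z_i = x^{(k)}_i
\mbox{ for all } i \in \cM .
\end{equation}

Algorithm \ref{alg} is \cite[Alg.~1]{Jung2019} in vector form, stopped after $R$
iterations. It applies the primal-dual method of \cite{PockChambolle2011} to
\eqref{equ_tvmin}. Here, ${\rm clip}$ is the projection onto $[-1,1]^E$, and we
read $0/0$ as $0$ at isolated nodes.

\begin{algorithm}[h]
\caption{TV clustering \cite{Jung2019}}
\label{alg}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
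\renewcommand{\algorithmicensure}{\textbf{Output:}}
\Require $\graph$, labels $\{c_i\}_{i \in \cM}$, number $R$ of iterations
\For{$k=1,\ldots,K$}
\State $\hx{-1} := \hx{0} := \mathbf{0}$, $\hy{0} := \mathbf{0}$
\For{$r=0,\ldots,R-1$}
\State $\hy{r+1} := {\rm clip}\big(\hy{r} + \tfrac12 \mD (2\hx{r}-\hx{r-1})\big)$
\State $\hat{x}^{(r+1)}_i := \hat{x}^{(r)}_i - (\mD^T \hy{r+1})_i/d_i$ for $i \notin \cM$
\State $\hat{x}^{(r+1)}_i := x^{(k)}_i$ for $i \in \cM$
\EndFor
\State $\bar{\vx}^{(k)} := (1/R) \sum_{r=1}^{R} \hx{r}$
\EndFor
\Ensure $\hat{c}_i := {\rm argmax}_{k}\, \bar{x}^{(k)}_i$ for all $i \in \nodes$
\end{algorithmic}
\end{algorithm}

The analysis in \cite{Jung2019} takes convergence of the method from the
literature and treats $\bar{\vx}^{(k)}$ as an exact solution of
\eqref{equ_tvmin}. We cover both exact solutions and finite $R$. For the latter,
note that $\bar{\vx}^{(k)}$ is feasible for \eqref{equ_tvmin} and satisfies, on
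every graph,
\begin{equation}
\label{equ_rate}
\TV{\bar{\vx}^{(k)}} - \TV{\vx^{(k)}} \leq 5E/(2R).
\end{equation}
This is the usual ergodic rate of the method \cite{ChambollePock2016}. We verify
it, with this constant, in the Appendix.

\section{Why Does it Work?}
\label{sec_main}

We begin with the recovery guarantee. Its proof occupies the remainder of this
section.

\begin{theorem}
\label{thm_main}
Consider the PLSBM of Section \ref{sec_problem} and assume
\begin{equation}
\label{equ_cond}
S \pin \geq 4 \pout (N-N_k) \quad \mbox{for all $k$ with } N_k > S.
\end{equation}
Then, outside an event of probability at most
\begin{equation}
\label{equ_bound}
\sum_{k=1}^{K} (N_k-S)\, 0.9^{\pin N_k/2},
\end{equation}
each indicator $\vx^{(k)}$ is the unique solution of \eqref{equ_tvmin}, and
Algorithm \ref{alg} with any $R>5E$ returns $\hat{c}_i=c_i$ for all
$i \in \nodes$.
\end{theorem}

For comparison, \cite[Thm.~1]{Jung2019} assumes
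\begin{equation}
\label{equ_cond_old}
S\pin/\pout \geq \beta N_k (N-N_k)
\end{equation}
for each cluster, and bounds the failure probability by
\begin{equation}
\label{equ_bound_old}
\sum_{k=1}^{K} \Big[ e^{-\alpha \pout N_k (N-N_k)} + (N_k-1)\, 0.9^{\pin N_k/2} \Big],
\end{equation}
where $\alpha$ and $\beta$ are unspecified numerical constants. Since $N_k>S$
forces $N_k \geq 2$, condition \eqref{equ_cond_old} with $\beta=2$ implies
\eqref{equ_cond}. Also, \eqref{equ_bound} is at most \eqref{equ_bound_old}. Thus
Theorem \ref{thm_main} contains \cite[Thm.~1]{Jung2019}, with $\beta=2$ and
arbitrary $\alpha$.\footnote{In fact every $\beta>0$ is admissible, with
$\alpha = (\beta^2/4)\, 0.9^{2/\beta}$. If $S<N_k<4/\beta$ for some $k$, then by
\eqref{equ_cond_old} the $k$th summand of \eqref{equ_bound_old} is at least
$1-4\alpha/\beta^2+0.9^{2/\beta}=1$, and there is nothing to prove. Otherwise
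\eqref{equ_cond_old} implies \eqref{equ_cond}.}

The proof rests on one property of a cluster.

\begin{definition}
\label{def_anchored}
For $\cA \subseteq \cluster{k}$, let $\Ein(\cA)$ count the edges between $\cA$
and $\cluster{k} \setminus \cA$, and let $\Eout(\cA)$ count the edges between
$\cA$ and $\nodes \setminus \cluster{k}$. The cluster $\cluster{k}$ is
\emph{anchored} if
\begin{equation}
\label{equ_anchored}
\Ein(\cA) > \Eout(\cA) \mbox{ for all nonempty } \cA \subseteq \cluster{k} \setminus \cM .
\end{equation}
\end{definition}

On an anchored cluster, flattening a signal reduces its TV.

\begin{proposition}
\label{prop_det}
Assume that all clusters are anchored. If $\vx$ is constant on each cluster and
$\vz$ agrees with $\vx$ on $\cM$, then
\begin{equation}
\label{equ_sharp}
\|\vz-\vx\|_{\infty} \leq \TV{\vz} - \TV{\vx}.
\end{equation}
\end{proposition}

\begin{proof}
We use induction on the number of distinct values of $\vz$ in a cluster, summed
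over the clusters. If $\vz$ is constant on each cluster, then $\vz=\vx$ by
\eqref{equ_labels}.

Otherwise, pick a cluster on which $\vz$ is not constant. Its labeled nodes share
one value, which cannot be both the maximum and the minimum of $\vz$ on the
cluster. Negating $\vx$ and $\vz$ if necessary, assume it is not the maximum. Let
$\cA$ be the set of nodes of the cluster attaining the maximum, so that
$\cA \cap \cM = \emptyset$. Let $h>0$ be the gap to the second largest value in
the cluster, and put $\vz' := \vz - h \mathbf{1}_{\cA}$.

Passing from $\vz$ to $\vz'$ decreases $|z_i-z_j|$ by exactly $h$ on the edges
counted by $\Ein(\cA)$. It increases $|z_i-z_j|$ by at most $h$ on those counted
by $\Eout(\cA)$, and affects no other edge. By \eqref{equ_anchored},
\begin{equation*}
\TV{\vz}-\TV{\vz'} \geq h \big(\Ein(\cA)-\Eout(\cA)\big) \geq h .
\end{equation*}
The signal $\vz'$ agrees with $\vx$ on $\cM$ and has one value fewer in the
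chosen cluster. Hence it satisfies \eqref{equ_sharp}, and
\begin{equation*}
\|\vz-\vx\|_{\infty} \leq h + \|\vz'-\vx\|_{\infty} \leq \TV{\vz}-\TV{\vx}. \qedhere
\end{equation*}
\end{proof}

It remains to see that the clusters of an SBM are likely to be anchored.

\begin{proposition}
\label{prop_prob}
Under \eqref{equ_cond}, the cluster $\cluster{k}$ fails to be anchored with
probability at most $(N_k-S)\,0.9^{\pin N_k/2}$.
\end{proposition}

\begin{proof}
Write $n := N_k$, $m := n-S$ and $\delta := 0.9^{\pin n/2}$. We may assume
$m \geq 1$ and $m\delta \leq 1$, as the claim is trivial otherwise.

Fix $\cA \subseteq \cluster{k} \setminus \cM$ of size $a \in \{1,\ldots,m\}$ and
put $s := a \wedge (n-a) \geq 1$. The counts $\Ein(\cA)$ and $\Eout(\cA)$ are
independent binomial variables with means
\begin{equation*}
\mu := \pin\, a(n-a) \quad \mbox{and} \quad \nu := \pout\, a(N-n).
\end{equation*}
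Since $n-a \geq S$, condition \eqref{equ_cond} gives $\nu \leq \mu/4$. By
Markov's inequality,
\begin{align}
\prob\{ \Ein(\cA) \leq \Eout(\cA) \}
& \leq \mathbb{E}\big[ 2^{\Eout(\cA)-\Ein(\cA)} \big] \nonumber \\
& \hspace*{-15mm} = (1+\pout)^{a(N-n)} (1-\pin/2)^{a(n-a)} \nonumber \\
& \hspace*{-15mm} \leq e^{\nu-\mu/2} \leq e^{-\mu/4}. \label{equ_markov}
\end{align}
This is at most $\delta^{2s}$, because $\mu \geq \pin ns/2$ and $e^{-1/8}<0.9$.

There are $\binom{m}{a} \leq m^{a \wedge (m-a)} \leq m^{s}$ sets $\cA$ of size
$a$. The probability that at least one of them violates \eqref{equ_anchored} is
therefore at most $(m\delta)^s \delta^s \leq \delta$. Summing over the $m$ values
of $a$ gives $m\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
By Proposition \ref{prop_prob}, all clusters are anchored outside an event of
probability at most \eqref{equ_bound}. In that case, \eqref{equ_sharp} shows that
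every feasible $\vz \neq \vx^{(k)}$ in \eqref{equ_tvmin} has larger TV than
$\vx^{(k)}$. For $R>5E$, \eqref{equ_sharp} and \eqref{equ_rate} give
$\|\bar{\vx}^{(k)}-\vx^{(k)}\|_{\infty}<1/2$ for all $k$. Hence
$\bar{x}^{(k)}_i>1/2$ exactly when $k=c_i$, and so $\hat{c}_i=c_i$.
\end{proof}

\section{Tightness and a Numerical Example}

For recovery of the indicators by \eqref{equ_tvmin}, condition \eqref{equ_cond}
has the right order. Suppose that $N_k>S$ and
\begin{equation}
\label{equ_converse}
\pout(N-N_k) \geq 4S\pin ,
\end{equation}
and take $\cA = \cluster{k} \setminus \cM$. Now $\mu \leq \nu/4$, so
\eqref{equ_markov} applies with the two counts exchanged. It shows that
$\Ein(\cA)<\Eout(\cA)$ with probability at least
$1-e^{-\pout (N_k-S)(N-N_k)/4}$. Setting $\vx^{(k)}$ to zero on $\cA$ preserves
feasibility and changes the TV by $\Ein(\cA)-\Eout(\cA)$. On this event,
therefore, $\vx^{(k)}$ does not solve \eqref{equ_tvmin}. (We make no converse
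claim about the rounded assignments $\hat{c}_i$.)

As an example, we evaluate the bounds for two clusters of $1000$ nodes each, with
$S=10$ and $\pin=1/2$. For $\pout \leq 1.25 \cdot 10^{-3}$, Theorem
\ref{thm_main} bounds the failure probability by
$1980 \cdot 0.9^{250}<10^{-8}$. Condition \eqref{equ_cond_old} would require
$\pout \leq 5\cdot 10^{-6}/\beta$. For $\pout \geq 0.02$, \eqref{equ_converse}
holds and $\vx^{(1)}$ solves \eqref{equ_tvmin} with probability at most
$e^{-4950}$.

\appendix[Verification of the Convergence Rate]

The bound \eqref{equ_rate} is needed only for the statement about finite $R$. The
following is the standard argument of \cite{HeYuan2012,ChambollePock2016},
written out for Algorithm \ref{alg}. On $\mathbb{R}^N \times \mathbb{R}^E$,
define the symmetric bilinear form
\begin{align*}
\langle (\vu,\vv),(\vu',\vv') \rangle
& := \sum_{i} d_i u_i u'_i + 2\vv^T\vv' \\
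& \qquad - \vv^T\mD\vu' - (\vv')^T\mD\vu .
\end{align*}
Its quadratic form is
\begin{equation*}
Q(\vu,\vv) = \sum_{e \in \edges} \big[ (u_{e^+}-v_e)^2 + (u_{e^-}+v_e)^2 \big] \geq 0 .
\end{equation*}
Fix $k$ and write $\vx := \vx^{(k)}$ and $\bar{\vx} := \bar{\vx}^{(k)}$. Choose
$\vy \in \{-1,1\}^E$ with $\vy^T\mD\bar{\vx} = \TV{\bar{\vx}}$, and put
$\vw := (\vx,\vy)$. As $\vx \in \{0,1\}^N$, we have $Q(\vw) \leq 5E$. Let
$\vw_r := (\hx{r},\hy{r+1})$ for $0 \leq r \leq R$, where $\hy{R+1}$ is defined
by one further update. Note that $\vw_0=\mathbf{0}$.

Fix $1 \leq r \leq R$ and let $(\vu,\vv) := \vw_r-\vw$. Since $\vu$ vanishes on
$\cM$, the update of $\hat{\vx}$ gives
\begin{equation*}
\sum_i d_i \big(\hat{x}^{(r)}_i-\hat{x}^{(r-1)}_i\big) u_i = -\big(\hy{r}\big)^T \mD \vu .
\end{equation*}
Since ${\rm clip}$ projects onto a convex set containing $\vy$, the update of
$\hat{\vy}$ gives
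\begin{equation*}
2\big(\hy{r+1}-\hy{r}\big)^T \vv \leq \vv^T \mD \big(2\hx{r}-\hx{r-1}\big).
\end{equation*}
Inserting both relations into the bilinear form,
\begin{align*}
\langle \vw_r-\vw_{r-1}, \vw_r-\vw \rangle
& \leq \vv^T\mD\hx{r} - \big(\hy{r+1}\big)^T\mD\vu \\
& = \big(\hy{r+1}\big)^T\mD\vx - \vy^T\mD\hx{r} \\
& \leq \TV{\vx} - \vy^T\mD\hx{r}.
\end{align*}
The left-hand side equals
\begin{equation*}
\tfrac12 \big[ Q(\vw_r-\vw) - Q(\vw_{r-1}-\vw) + Q(\vw_r-\vw_{r-1}) \big].
\end{equation*}
Summing over $r=1,\ldots,R$ and using $Q \geq 0$ yields
$-Q(\vw)/2 \leq R\big(\TV{\vx}-\TV{\bar{\vx}}\big)$, which proves
\eqref{equ_rate}.

\end{document}
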